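# Tropical Bisectors and the Topology of Decision Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grindstaff et al. studied the decision boundary of a tropical convolutional neural network (CNN) through the tropical bisector of two points, which is generically homeomorphic to a Euclidean space. In this paper, we show how far this description extends to more classes. For $K\ge4$, every non-empty compact polyhedron in $\mathbb R^{K-2}$ is homotopy equivalent to the tropical bisector of $K$ points in general position. Thus six points give every finitely presented fundamental group, and $2k+2$ points give every finite complex of dimension $k\ge1$, which is optimal up to a constant factor. This answers a question of Criado, Joswig and Santos, who asked whether tropical bisectors can have nonzero higher Betti numbers. For three generic points we prove that they cannot, and that the maximum number of components in dimension $d\ge2$ is $\lfloor (d+1)/2\rfloor$. We also show that the boundary between two classes of a tropical CNN can have the homotopy type of any finite complex.

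## 1. Introduction

A neural network classifier extracts a feature vector from its input, and its last layer divides the feature space into classes. When this layer is linear, the set on which a given collection of classes meet is convex. Pasque et al. [14] proposed a different last layer as a defense against adversarial attacks. In their *tropical CNN*, each class is represented by a point of $\mathbb R^{d+1}/\mathbb R\mathbf 1$, and a feature vector is assigned to the point nearest in the tropical metric. Classes then meet along *tropical bisectors*, the sets equidistant from several of these points.

Grindstaff, Lindberg, Schkoda, Sorea and Yoshida [10] analyzed this boundary for two classes. They start from the fact that the bisector of two generic points is homeomorphic to $\mathbb R^{d-1}$, and hence connected [6, 12]. They then bound the number of its linear pieces by a quartic polynomial in $d$. Jal and Jochemko [13] count the pieces of two-point bisectors for other polyhedral norms.

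The networks in the experiments of [10] have ten classes, and much less is known beyond two. Criado, Joswig and Santos [6] proved that the bisector of three generic points is homeomorphic to an open subset of $\mathbb R^{d-2}$, and they found disconnected bisectors. In their introduction they leave open whether higher Betti numbers can be nonzero, and suspect that they can. We are not aware of a later answer.

Our aim is to find out how much of the two-class picture survives. The following table summarizes the results for generic points.

| Number of points | Topology of the bisector |
|---|---|
| $2$ | homeomorphic to $\mathbb R^{d-1}$ [6, 12] |
| $3$ | no higher homology; at most $\lfloor (d+1)/2\rfloor$ components, which is sharp (Theorem 3.10) |
| $4$ | a component can be a sphere of dimension $d-3$ (Example 3.12) |
| $6$ | every finitely presented fundamental group occurs (Corollary 3.6) |
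| $K\ge4$ | every compact polyhedron in $\mathbb R^{K-2}$ occurs up to homotopy (Theorem 3.5), but no torus of dimension above $5K-2$ does (Theorem 3.8) |

The main result is Theorem 3.5. The number of classes it uses depends only on the dimension of the space to be realized, however complicated that space is. Only the number of features grows. With ten classes, for instance, every finite $4$-dimensional complex occurs. All our examples persist under small changes of the weights. We conclude in Section 4 with the boundary between two classes in the presence of others.

## 2. Background

### 2.1. Tropical CNNs

Let $n=d+1$. For a real vector $y$ write $\|y\|=\max y-\min y$, so that the tropical metric on $\mathbb R^n/\mathbb R\mathbf 1$ is $d_{\rm tr}(x,y)=\|x-y\|$. We write $\mathbf 1_I$ for the indicator vector of a set $I$. Inequalities between vectors are coordinatewise.

A tropical embedding layer with $K\ge 2$ classes is given by a weight matrix $W\in\mathbb R^{K\times n}$ with rows $w_1,\dots,w_K$. Its activations are
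$$z_s(x)=\|x+w_s\|=d_{\rm tr}(x,-w_s),\qquad s\in[K].$$
We work in the feature space $\mathbb R^n/\mathbb R\mathbf 1$ throughout. The region of class $s$ is $V_s=\{x: z_s(x)\le z_{s'}(x)\text{ for all }s'\}$. The tropical bisector of the points $-w_1,\dots,-w_K$ is
$$\operatorname{bis}(W)=\{x: z_1(x)=\dots=z_K(x)\}=V_1\cap\dots\cap V_K .$$
By the triangle inequality, each set $\{z_s\le z_{s'}\}$ is star-shaped about $-w_s$. Hence so is $V_s$.

**Definition 2.1.** We say that $K$ points *realize* a space $Y$ if, for some $n$, there is a non-empty open set of matrices $W\in\mathbb R^{K\times n}$ for which $\operatorname{bis}(W)$ is homotopy equivalent to $Y$.

Such an open set contains configurations in general position in the sense of [6, 10], since these are dense.

We denote the columns of $W$ by $q_1,\dots,q_n\in\mathbb R^K$. Adding a multiple of $\mathbf 1$ to a column only translates the bisector. We may therefore *normalize* the columns to have last entry $0$, and regard them as points of $\mathbb R^{K-1}$. The operations $\max$, $\min$ and $\|\cdot\|$ always include this last entry. Normalization is continuous, so an open condition on the normalized columns is an open condition on $W$.

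### 2.2. Tools from topology

A *polyhedral set* is a finite union of closed convex polyhedra. Reduced homology is taken with the convention $\tilde H_{-1}(\emptyset)=\mathbb Z$. Besides the Mayer–Vietoris sequence, we use four known results.

- **(T1)** If a space is covered by finitely many polyhedral sets, or by finitely many open convex sets, and all non-empty intersections are contractible, then it is homotopy equivalent to the nerve of the cover [4].
- **(T2)** A surjective piecewise linear map between compact polyhedra with contractible fibers is a homotopy equivalence [5, 16].
- **(T3)** A compact polyhedron in $\mathbb R^m$ is a deformation retract of a compact smooth $m$-dimensional submanifold with boundary [11].
- **(T4)** A finite complex of dimension $k\ge1$ is homotopy equivalent to a compact polyhedron in $\mathbb R^{2k}$. This is due to Stallings; see [9].

## 3. Topology of tropical bisectors

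We study the bisector through the columns of $W$. Exchanging rows and columns is a familiar device in tropical convexity [7].

A vector $x\in\mathbb R^n$ determines $n$ points $q_m+x_m\mathbf 1$ in $\mathbb R^K$. The side length of their bounding box in direction $s$ is $z_s(x)$. Therefore *$x$ lies on the bisector exactly when this bounding box is a cube.* Write the cube as $t+[0,r]^K$, and choose the representative of $x$ modulo $\mathbf 1$ for which $t_K=0$. Then $t\in\mathbb R^{K-1}$ and $r$ are piecewise linear functions on the bisector.

The point $q_m+x_m\mathbf 1$ lies in the cube if and only if
$$x_m\in I_m(t,r):=\big[-\min(q_m-t),\ r-\max(q_m-t)\big].$$
This interval has length $r-\|q_m-t\|$. Denote the upper and lower facets of the cube in direction $s$ by $s^+$ and $s^-$. We say that the coordinate $m$ *covers* the facets on which its point lies. For $x_m\in I_m(t,r)$:

- $m$ covers $s^+$ if and only if $x_m$ is the right endpoint and $s\in\arg\max(q_m-t)$;
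- $m$ covers $s^-$ if and only if $x_m$ is the left endpoint and $s\in\arg\min(q_m-t)$.

So the bisector is the set of triples $(x,t,r)$ such that $x_m\in I_m(t,r)$ for all $m$ and all $2K$ facets are covered. In particular,
$$r\ge\rho(t):=\max_m\|q_m-t\|.$$
We define the *core* $B_0$ to be the part of the bisector where $r=\rho(t)$. We write $\Phi_t$ for the fiber of the core over $t$.

**Lemma 3.1.** *The core is a compact polyhedron and a deformation retract of $\operatorname{bis}(W)$.*

*Proof.* The core is defined by piecewise linear equations. We have
$$t_s=\min_m(x_m+q_{ms})-\min_m(x_m+q_{mK}),$$
so $|t_s|\le\max_m\|q_m\|$. Hence $t$, $r$ and $x$ are bounded on the core.

For $\lambda\in[0,1]$, replace $r$ by $r_\lambda=(1-\lambda)r+\lambda\rho(t)$ and replace $x_m$ by
$$\min\{x_m,\ r_\lambda-\max(q_m-t)\}.$$
The new coordinate lies in $I_m(t,r_\lambda)$. A coordinate at the left or right endpoint of its interval stays at that endpoint, so all facets stay covered. This is the required deformation. ∎

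### 3.1. Bisectors of prescribed homotopy type

Put $h=K-1$. The *order hull* of a finite set $P\subset\mathbb R^h$ is
$$\operatorname{oh}(P)=\{t\in\mathbb R^h: p\le t\le p'\text{ for some }p,p'\in P\}.$$
The following lemma is the key step. It shows that a few distant columns make the bisector homotopy equivalent to the order hull of the others.

**Lemma 3.2.** *Let $h\ge3$. Let $P\subset(-L,L)^h$ be a non-empty finite set in which every point is comparable to another point. Suppose that the normalized columns of $W$ are the points of $P$ together with points*
$$f_{ij}\in 5L(e_i-e_j)+(-L,L)^h,\qquad i,j\in[h],\ i\ne j .$$
*Then $\operatorname{bis}(W)\simeq\operatorname{oh}(P)$.*

*Proof.* By Lemma 3.1 and (T2), it suffices to show that $\Phi_t$ is empty for $t\notin\operatorname{oh}(P)$, and non-empty and contractible for $t\in\operatorname{oh}(P)$. The last entry of $q_m-t$ is zero. So the right endpoint of $I_m$ covers $K^+$ exactly when $q_m\le t$, and the left endpoint covers $K^-$ exactly when $q_m\ge t$.

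First suppose that $\Phi_t\neq\emptyset$. Since $\rho(t)>0$, the opposite facets $K^+$ and $K^-$ are covered by different coordinates $m$ and $m'$. Then $q_m\le t\le q_{m'}$. However, $f_{ij}$ is incomparable with every other column. To see this, compare entries $i,j$ for a point of $P$, entries $j,j'$ for $f_{ij'}$, and entries $i,i'$ for $f_{i'j'}$ with $i'\ne i$. Hence $q_m,q_{m'}\in P$ and $t\in\operatorname{oh}(P)$.

Now let $t\in\operatorname{oh}(P)$, so that $t\in(-L,L)^h$. There are *distinct* $p,p'\in P$ with $p\le t\le p'$. Indeed, if $t\in P$, we may use $t$ and a point comparable to it.

The vector $f_{ij}-t$ has entry $i$ above $3L$, entry $j$ below $-3L$, and all other entries in $(-2L,2L)$. So its coordinate covers just $i^+$ at the right endpoint and just $j^-$ at the left endpoint. Regard $f_{ij}$ as an edge joining $i^+$ to $j^-$. These edges form a graph on the $2h$ facets other than $K^\pm$, and this graph is connected because $h\ge3$.

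We have $\|f_{ij}-t\|>6L$, whereas $\|q-t\|<4L$ for $q\in P$. Thus $\rho(t)$ is attained by one of the edges. Its interval is a single point, so it covers both of its ends throughout $\Phi_t$. Call this coordinate *fixed*, and choose a spanning tree containing its edge.

We contract $\Phi_t$ by sliding one coordinate at a time linearly to an endpoint, after which it is also fixed. A slide can only uncover facets belonging to the opposite endpoint. If fixed coordinates already cover these facets, then the slide is a deformation retraction of the current subset of $\Phi_t$.

Take the remaining tree edges in order of distance from the initial edge. Slide each one to the endpoint that covers its farther vertex. This is allowed because its nearer vertex is covered by a fixed coordinate. Afterwards, fixed coordinates cover every facet except $K^\pm$.

If $p\ne t$, then $p\not\ge t$, so the coordinate of $p$ never covers $K^-$. Slide it to the right, where it covers $K^+$. Then slide the coordinate of $p'$ to the left, where it covers $K^-$. If $p=t$, then $p'\ne t$, and we perform these two slides in the opposite order.

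The fixed coordinates now cover all facets. What remains is the product of the intervals of the other coordinates, which is a non-empty box contained in $\Phi_t$. Hence $\Phi_t$ is non-empty and contractible. ∎

We next construct suitable order hulls. A *representation* of a finite simplicial complex $\Delta$ in $\mathbb R^h$ consists of distinct points $p_v$, one for each vertex, and $p'_\sigma$, one for each maximal face, such that
$$p_v\le p'_\sigma\iff v\in\sigma .$$
The next argument is of the kind introduced by Dowker [8].

**Lemma 3.3.** *If $P$ is a representation of $\Delta$, then $\operatorname{oh}(P)\simeq\Delta$.*

*Proof.* Every point of $P$ lies weakly above some $p_v$ and weakly below some $p'_\sigma$. Hence $\operatorname{oh}(P)$ is the union of the sets
$$A_v=\{t: p_v\le t\le p'_\sigma\text{ for some }\sigma\}.$$
For a non-empty set $\tau$ of vertices, let $u$ be the coordinatewise maximum of the $p_v$ with $v\in\tau$. Then $\bigcap_{v\in\tau}A_v$ is the union of the boxes $[u,p'_\sigma]$ with $\sigma\supseteq\tau$. It is empty if $\tau\notin\Delta$ and star-shaped about $u$ otherwise. Now apply (T1). ∎

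Representations are closely related to Scarf complexes [3]. The one below uses the Laplacian lattice of a complete graph, whose geometry was studied by Amini and Manjunath [2]. The approximation step is the usual piecewise linear interpolation of a level set [1].

**Lemma 3.4.** *Every non-empty compact polyhedron $Y\subset\mathbb R^{h-1}$ is homotopy equivalent to a finite complex that has a representation in $\mathbb R^h$. The representation can be chosen to remain one under small perturbations.*

*Proof.* Identify $\mathbb R^{h-1}$ with $\mathbb R^h/\mathbb R\mathbf 1$. Its Freudenthal triangulation has vertex set $\mathbb Z^h/\mathbb Z\mathbf 1$. The maximal simplices are obtained by lattice translations and coordinate permutations from the simplex with vertices
$$v_j=e_1+\dots+e_j,\qquad 0\le j\le h-1 .$$

We first replace $Y$ by a finite subcomplex $\Delta$. Let $N\simeq Y$ be a manifold given by (T3). Choose a smooth function $g$ with $N=\{g\le0\}$ that equals the signed distance to $\partial N$ on a tubular neighborhood of radius $\eta$, satisfies $|g|\ge\eta$ elsewhere, and is constant outside a compact set. Let $g_\varepsilon$ be its linear interpolant on the triangulation scaled by $\varepsilon$.

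The simplices have finitely many shapes, so $g_\varepsilon-g$ and its gradient on each simplex are uniformly $O(\varepsilon)$. For small $\varepsilon$, the function $g_\varepsilon$ therefore has the sign of $g$ outside the open tube and increases strictly along every normal segment. Moving inward along these segments deformation retracts both $N$ and $\{g_\varepsilon\le0\}$ onto $\{g\le-\eta\}$.

Let $\Delta$ be the subcomplex spanned by the vertices where $g\le0$. Scaling the barycentric coordinates of the other vertices to zero, and renormalizing, deformation retracts $\{g_\varepsilon\le0\}$ onto $\Delta$. Thus $\Delta\simeq Y$. We rescale to $\varepsilon=1$.

For a vertex $v$ put $p_v=hv-(\mathbf 1\cdot v)\mathbf 1$. This map is well defined, injective and additive, and it commutes with permutations. The entries of $p_v$ sum to zero and are congruent to each other modulo $h$. For a simplex $\sigma$, let $u_\sigma$ be the coordinatewise maximum of the $p_v$ with $v\in\sigma$. We claim that
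$$p_v\le u_\sigma\ \Longrightarrow\ v\in\sigma. \tag{1}$$

By symmetry we may assume $\sigma\subseteq\{v_0,\dots,v_{h-1}\}$. Entry $s$ of $p_{v_j}$ is $h-j$ for $s\le j$ and $-j$ for $s>j$. In both cases it is the largest integer that is at most $h-s$ and congruent to $-j$. In particular, $(u_\sigma)_s\le h-s$.

Suppose that $p_v\le u_\sigma$, and choose $j\in\{0,\dots,h-1\}$ so that the entries of $p_v$ are congruent to $-j$. Then $p_v\le p_{v_j}$. Both vectors have sum zero, so $v=v_j$. Take $s\in[h]$ congruent to $j$. Entry $s$ of $p_{v_j}$ equals $h-s$, while entry $s$ of every other $p_{v_i}$ is smaller. Hence $p_{v_j}\le u_\sigma$ forces $v_j\in\sigma$, which proves (1).

Finally, put $p'_\sigma=u_\sigma+\frac12\mathbf 1$ for the maximal faces of $\Delta$. By (1) and integrality, these points and the $p_v$ form a representation. They still do if every entry changes by less than $1/4$. ∎

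Together, the preceding lemmas give the main theorem.

**Theorem 3.5.** *Let $K\ge4$. Every non-empty compact polyhedron $Y\subset\mathbb R^{K-2}$ is realized by $K$ points.*

*Proof.* Take the complex $\Delta\simeq Y$ and its representation $P\subset\mathbb R^{K-1}$ from Lemma 3.4. Every point of $P$ is comparable to another. Choose $L$ with $P\subset(-L,L)^{K-1}$, and add the columns $f_{ij}=5L(e_i-e_j)$. Lemmas 3.2 and 3.3 give
$$\operatorname{bis}(W)\simeq\operatorname{oh}(P)\simeq\Delta\simeq Y .$$
The hypotheses of both lemmas persist under small perturbations of $W$. ∎

**Corollary 3.6.**

(a) *Every finite complex of dimension $k\ge1$ is realized by $2k+2$ points.*

(b) *Every finitely presented group is the fundamental group of a connected bisector of six points in general position.*

(c) *No algorithm decides whether the bisector of six given rational points, in a dimension that is part of the input, is simply connected.*

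*Proof.* Part (a) follows from Theorem 3.5 and (T4). Applying (a) to a presentation $2$-complex gives (b).

For (c), start from a finite presentation. Enumerate the connected finite subcomplexes of the Freudenthal triangulation of $\mathbb R^4$, together with sequences of Tietze transformations, until a subcomplex with the presented fundamental group is found. This search halts by (T4) and the proof of Lemma 3.4. The remainder of the construction is explicit and rational. An algorithm as in (c) would therefore decide whether a finitely presented group is trivial, contrary to the Adian–Rabin theorem [15]. ∎

### 3.2. A lower bound on the number of points

We now show that the linear growth in Corollary 3.6(a) is necessary. For this we need information about the fibers $\Phi_t$ of a general configuration.

Let $G$ be a connected loopless multigraph with $v$ vertices and $e$ edges. Give each edge $m$ a compact interval $I_m$, possibly a point, whose two endpoints cover the two ends of that edge. For a vertex $c$, let $C_c\subseteq\prod_m I_m$ be the set on which $c$ is covered.

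**Lemma 3.7.** *If $e\ge v+2$, then $H_1\big(\bigcap_{c\in S}C_c\big)=0$ for every set $S$ of vertices.*

*Proof.* We first record a consequence of Mayer–Vietoris. If polyhedral sets $A_1,\dots,A_j$ are such that every proper non-empty subfamily has acyclic union, then
$$\tilde H_i(A_1\cap\dots\cap A_j)\cong\tilde H_{i+j-1}(A_1\cup\dots\cup A_j). \tag{2}$$
This is trivial for $j=1$. For $j>1$, the set $A=A_1\cap\dots\cap A_{j-1}$ is acyclic by induction, so $\tilde H_i(A\cap A_j)\cong\tilde H_{i+1}(A\cup A_j)$. Applying the induction hypothesis to the sets $A_\ell\cup A_j$ with $\ell<j$ gives (2).

If $S'$ is a proper non-empty set of vertices, then some edge has exactly one end in $S'$. Sliding its coordinate to that end deformation retracts $\bigcup_{c\in S'}C_c$ onto a box. By (2), the lemma holds whenever $S$ is not the whole vertex set, the case $S=\emptyset$ being trivial.

The union of all the $C_c$ is the whole product if some interval is a point. Otherwise it is the boundary of the product, a sphere of dimension $e-1>v$. In both cases its homology in degree $v$ vanishes, and (2) finishes the proof. ∎

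**Theorem 3.8.** *If $K$ points realize the torus $(S^1)^k$, then $k\le5K-2$.*

*Proof.* In the given open set, choose $W$ with entries that are linearly independent over $\mathbb Q$. We show that every product of $5K-1$ classes in $H^1(B_0;\mathbb Q)$ vanishes. This suffices, since the torus has a nonzero product of $k$ such classes.

Call $m$ *tied* at $t$ if the maximum or the minimum of $q_m-t$ is attained more than once. A tied coordinate gives an equation $t_s-t_{s'}=q_{ms}-q_{ms'}$ with $s\ne s'$. If $K$ coordinates were tied, their pairs $\{s,s'\}$ would contain a cycle, possibly of length two. Summing along it would give a rational relation among the entries of $W$. So at most $K-1$ coordinates are tied.

Each untied coordinate defines an edge between an upper and a lower facet. This gives a multigraph $G_t$ on $2K$ vertices. Call a component *large* if it has $e\ge v+2$, that is, at least three independent cycles. Let $M(t)$ consist of all coordinates that are not edges of large components. A component that is not large has at most $3v/2$ edges. Therefore
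$$|M(t)|\le(K-1)+3K=4K-1 .$$

Consider the subset of $\Phi_t$ on which the coordinates in $M(t)$ take prescribed values. If it is non-empty, it is a product over the large components of sets as in Lemma 3.7, where $S$ consists of the vertices not covered by the prescribed coordinates. Its first rational cohomology vanishes by the Künneth formula.

For $t'$ near $t$ we have $G_{t'}\supseteq G_t$. Large components then lie in large components, so $M(t')\subseteq M(t)$. Consequently, if $T$ denotes the set of values of $t$ on the core, the sets $Z_m=\{t\in T:m\in M(t)\}$ are compact. No point lies in $4K$ of them, and the same holds for their $\varepsilon$-neighborhoods when $\varepsilon$ is small. Put $\psi_m(t)=\max\{0,\varepsilon-\operatorname{dist}(t,Z_m)\}$, with $\psi_m=0$ if $Z_m$ is empty. Define a continuous map on $B_0$ by
$$\Psi=\big(t,\ \psi_1(t)x_1,\dots,\psi_n(t)x_n\big).$$
Its image lies in a compact polyhedron $Z$ of dimension at most $(K-1)+(4K-1)=5K-2$.

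On a fiber of $\Psi$, both $t$ and the coordinates in $M(t)$ are constant. Hence all classes in $H^1(B_0;\mathbb Q)$ vanish on each fiber. The fibers are subpolyhedra, so these classes also vanish on a neighborhood of each fiber. By compactness, $Z$ has a triangulation so fine that they vanish on the preimage of every open vertex star of its barycentric subdivision.

The open stars of the barycenters of simplices of a fixed dimension are pairwise disjoint. Grouping them by dimension covers $B_0$ by $5K-1$ open sets, on each of which all the classes vanish. Given $5K-1$ classes, lift the $i$-th to a class relative to the $i$-th open set. Their product then comes from $H^*(B_0,B_0;\mathbb Q)=0$. ∎

Thus the number of points needed to realize all finite $k$-dimensional complexes lies between $(k+2)/5$ and $2k+2$. We do not know the best constant.

### 3.3. Bisectors of three points

Let $K=3$, and assume that the points are in *weak general position* [6]. This means that the difference of any two rows of $W$ has distinct entries. Equivalently, $q_i-q_j$ has three distinct entries whenever $i\ne j$.

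Let $F_s=\{x:z_s(x)=\max_{s'}z_{s'}(x)\}$ be the region where class $s$ is least likely. Let $\Gamma_s$ be the graph on $[n]$ in which $\{i,j\}$ is an edge if entry $s$ of $q_i-q_j$ is its largest or its smallest entry.

**Lemma 3.9.** *The components of $F_s$ are contractible. They correspond to the components of $\Gamma_s$ that contain an edge.*

*Proof.* Take $s=3$ and normalize the columns, so that $q_m\in\mathbb R^2$ and $z_3(x)=\|x\|$. The edges of $\Gamma_3$ are the comparable pairs of columns. The region $F_3$ is the union of the convex polyhedra
$$C_{ij}=\{x: x_i-x_j\ge z_s(x)\text{ for }s=1,2,3\},\qquad i\ne j .$$

Consider a non-empty family of pairs $(i,j)$. Let $I$ and $J$ be its sets of first and second entries. At a common point of the corresponding $C_{ij}$, the vector $x$ is non-constant, maximal on $I$ and minimal on $J$. For any $(i,j)\in I\times J$ we then have
$$x_i-x_j\ \ge\ z_s(x)\ \ge\ x_i-x_j+(q_i-q_j)_s .$$
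Hence $q_i<q_j$, by weak general position. Conversely, if $q_i<q_j$ for all $(i,j)\in I\times J$, then $R(\mathbf 1_I-\mathbf 1_J)$ is a common point for large $R$.

The same condition says that the open rectangles $(q_i,q_j)=\{t:q_i<t<q_j\}$ of the family intersect. By (T1), $F_3$ is homotopy equivalent to the union $O$ of all these rectangles.

If $t\le t'$ both lie in $O$, then so does the box $[t,t']$. Thus projection along $(1,1)$ maps $O$ onto an open subset of $\mathbb R$ with convex fibers. A partition of unity gives a section, and straight lines in the fibers deformation retract $O$ onto it. So the components of $O$ are contractible.

Two non-empty rectangles with the same lower corner or the same upper corner intersect. The rectangles $(q_i,q_j)$ and $(q_j,q_k)$, if non-empty, both lie in $(q_i,q_k)$. Conversely, if $(q_i,q_j)$ meets $(q_{i'},q_{j'})$, then $\{i,j'\}$ is an edge. This proves the correspondence. ∎

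The splitting (3) below is a version of the reduction to sectors in [6, Theorem 3.25]. Lemma 3.9 allows us to evaluate it.

**Theorem 3.10.** *Let $d\ge2$. The bisector of three points in weak general position has no homology in positive degree and has at most $\lfloor(d+1)/2\rfloor$ components. This number is attained on a non-empty open set of configurations.*

*Proof.* The set $F_1\cup F_2=\{z_3\le z_1\}\cup\{z_3\le z_2\}$ is star-shaped about $-w_3$. Similarly, the other two pairwise unions are star-shaped. It follows that
$$(F_1\cap F_2)\cup F_3=(F_1\cup F_3)\cap(F_2\cup F_3)$$
is acyclic, because it is the intersection of two contractible sets whose union is the whole space. Since $\operatorname{bis}(W)=F_1\cap F_2\cap F_3$, two more applications of Mayer–Vietoris give
$$\tilde H_i(\operatorname{bis}(W))\cong\tilde H_i(F_1\cap F_2)\oplus\tilde H_i(F_3)\cong\bigoplus_{s=1}^3\tilde H_i(F_s). \tag{3}$$
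By Lemma 3.9, this vanishes for $i\ge1$.

Every pair $\{i,j\}$ is an edge of exactly two of the three graphs. If one graph is disconnected, then the other two contain its complement and are connected. So at most one $F_s$ has more than one component, and it has at most $\lfloor n/2\rfloor$. The bound follows from (3).

For sharpness, take the first $n$ of the normalized columns
$$q_{2k-1}=(3k,-3k),\qquad q_{2k}=(3k+1,-3k+2),\qquad k=1,2,\dots$$
They are in weak general position, and $\Gamma_3$ is a matching with $\lfloor n/2\rfloor$ edges. It is disconnected since $n\ge3$, so $F_1$ and $F_2$ are contractible. By (3), the bisector has $\lfloor n/2\rfloor$ components. Small perturbations do not change the three graphs. ∎

### 3.4. Examples with four points

By Theorem 3.10, four points are the fewest that can generically have higher homology.

**Example 3.11.** Consider
$$W=\left(\begin{array}{cccccc|rrrrrr}2&0&0&3&3&1&20&20&-20&0&-20&0\\0&2&0&3&1&3&-20&0&20&20&0&-20\\0&0&2&1&3&3&0&-20&0&-20&20&20\\0&0&0&0&0&0&0&0&0&0&0&0\end{array}\right).$$
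The first six columns represent the boundary of a triangle. The last six are the $f_{ij}$ for $L=4$. By Lemmas 3.2 and 3.3, the bisector of $W$, and of every nearby matrix, is homotopy equivalent to a circle.

**Example 3.12.** Four points also give homology in any prescribed positive degree. This extends the occurrence of two circumcenters for $d=3$ in [6, Example 3.12]. Let $d\ge4$, and take any sufficiently small perturbation of
$$q_1=(2,-2,3,-3),\qquad q_2=(-2,2,3,-3),\qquad q_3=\dots=q_n=0 .$$
Put $c_{ij}=\max(q_i-q_j)$, and say that $s$ *owns* $(i,j)$ if it attains this maximum. A point $x$ lies on the bisector at common distance $r$ if and only if
$$x_i-x_j+c_{ij}\le r\quad\text{for all }i\ne j, \tag{4}$$
and every $s$ owns a pair for which equality holds. For $m,m'\ge3$ the data are as follows.

| Pair | $(1,2)$ | $(2,1)$ | $(1,m),(2,m)$ | $(m,1),(m,2)$ | $(m,m')$ |
|---|---|---|---|---|---|
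| Approximate $c_{ij}$ | 4 | 4 | 3 | 3 | 0 |
| Owner | 1 | 2 | 3 | 4 | varies |

Suppose that $r<5$. Adding (4) for $(m,1)$ and $(1,m')$ bounds $x_m-x_{m'}$ by $2r-6<r-1$, up to the perturbation. So (4) holds strictly for $(m,m')$, as a consequence of the other inequalities. Equality must therefore hold for $(1,2)$ and $(2,1)$. This fixes $x_2-x_1\approx0$ and $r=(c_{12}+c_{21})/2\approx4$.

Set $x_1=0$. The remaining inequalities confine each $x_m$ with $m\ge3$ to an interval close to $[-1,1]$. Class $3$ requires some coordinate at its left endpoint, and class $4$ requires some coordinate at its right endpoint. The part of the bisector with $r<5$ is thus open, closed, and homeomorphic to
$$\{y\in[0,1]^{n-2}:\min y=0,\ \max y=1\}.$$
This is the tropical unit sphere of $\mathbb R^{n-2}/\mathbb R\mathbf 1$. Hence the bisector has a component homeomorphic to $S^{d-3}$.

## 4. Decision boundaries between two classes

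The boundary between classes $1$ and $2$ is $V_1\cap V_2$. It is the part of the two-point bisector of [10] that no other class takes away. We first determine the effect of a single further class.

**Theorem 4.1.** *For three classes in weak general position and $d\ge2$, the boundary $V_1\cap V_2$ has no homology in positive degree. It has at most $\lfloor(d+1)/2\rfloor$ components, and this is sharp.*

*Proof.* The sets $V_1$ and $V_2$ are star-shaped. Their union is also the union of the star-shaped sets $\{z_1\le z_3\}$ and $\{z_2\le z_3\}$, whose intersection is $F_3$. Hence
$$\tilde H_i(V_1\cap V_2)\cong\tilde H_{i+1}(V_1\cup V_2)\cong\tilde H_i(F_3).$$
Now use Lemma 3.9 and the example in the proof of Theorem 3.10. ∎

If the number of classes is unrestricted, every finite homotopy type occurs.

**Theorem 4.2.** *For every non-empty finite simplicial complex $\Delta$, there is a non-empty open set of weight matrices for which $V_1\cap V_2\simeq\Delta$.*

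*Proof.* Let $X=\{3,\dots,n\}$ be the vertex set of $\Delta$, and put $R=100n$. For non-empty $C\subseteq X$ define
$$w^{\ge}_{C,\theta}=(R-\theta)\mathbf 1_C-Re_1,\qquad w^{\le}_{C,\theta}=Re_1-(R+\theta)\mathbf 1_C .$$
We use the following rows:

1. $w_1=R(e_1-e_2)$ and $w_2=-w_1$;
2. $w^{\ge}_{\{m\},-2}$ and $w^{\le}_{\{m\},2}$ for every $m\in X$;
3. $w^{\ge}_{X,1}$, and $w^{\le}_{C,-1}$ for every non-face $C$ of $\Delta$;
4. $-(2R+5)\mathbf 1_I$ for every non-empty proper subset $I\subset[n]$.

We allow each weight to be perturbed by at most $\varepsilon=1/100$. This changes each activation by at most $2\varepsilon$.

First suppose that $\|x\|\ge6n$. The sorted entries of $x$ have a gap of length at least $6$. Let $I$ index the entries above it. Comparing entries on the same side of the gap and on opposite sides gives
$$\|x-(2R+5)\mathbf 1_I\|\le\max\{\|x\|,2R\}-1 .$$
For the unperturbed rows, the triangle inequality gives $\|x+w_1\|+\|x-w_1\|\ge2\max\{\|x\|,2R\}$. So, even after perturbation, a row of type 4 has activation below $\max\{z_1,z_2\}$. Hence $x\notin V_1\cap V_2$.

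Now suppose that $\|x\|<6n$, and set $x_1=0$. For a row $w$ of type 1, 2 or 3, the maximum of $x+w$ occurs among the entries of $w$ near $R$, and the minimum among those near $-R$. The equation $z_1=z_2$ therefore fixes $x_2$ and the common value $r$, with $|x_2|\le2\varepsilon$ and $|r-2R|\le2\varepsilon$.

The row $w^{\ge}_{C,\theta}$ has activation at least $r$ exactly when $x_m\ge\theta_m$ for some $m\in C$. Here the $\theta_m$ are constants within $4\varepsilon$ of $\theta$. The same holds for $w^{\le}_{C,\theta}$ with $x_m\le\theta_m$.

In particular, the rows of type 2 confine $(x_m)_{m\in X}$ to a box $\prod_m[l_m,u_m]$ close to $[-2,2]^X$. On this box $\|x\|\le4+8\varepsilon$. The rows of type 4 then have activation at least $2R+1-10\varepsilon>r$ and impose no condition. Thus $V_1\cap V_2$ is identified with the set of points of the box such that

- $x_m\ge\alpha_m$ for some $m\in X$, and
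- for every non-face $C$, we have $x_m\le\beta_{C,m}$ for some $m\in C$,

where the constants satisfy $l_m<\beta_{C,m}<\alpha_m<u_m$.

Cover this set by its subsets $A_m=\{x_m\ge\alpha_m\}$. If $\tau$ is a non-face, then $\bigcap_{m\in\tau}A_m$ is empty by the second condition. If $\tau$ is a non-empty face, let $y$ be the corner with $y_m=u_m$ on $\tau$ and $y_m=l_m$ elsewhere. It lies in the intersection, because every non-face has an element outside $\tau$.

For any point of this intersection, the indices that satisfy the second condition lie outside $\tau$. Their coordinates do not increase on the segment to $y$, and the coordinates in $\tau$ do not decrease. Hence the intersection is star-shaped about $y$. By (T1), $V_1\cap V_2\simeq\Delta$. ∎
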